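# Strong Stationarity and Optimal Evaluation Complexity in Gradient-Based Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bound-constrained mixed-integer problems whose integer variables cannot be relaxed and whose objective is differentiable in the continuous variables. Lapucci, Liuzzi, Lucidi and Mansueto proved that alternating gradient steps with searches along primitive directions yields stationary limit points along a particular subsequence, with no rate. We modify their method so that, under the same assumptions, every limit point of the entire sequence satisfies a strictly stronger condition. We then determine the cost of stationarity. With $N$ integer configurations, Lipschitz derivatives of order $p$, and small tolerances $\epsilon$ and $\delta$ on the continuous and discrete conditions, the optimal dimension-free number of evaluations is $\Theta(T+N\min\{T,1/\delta\})$, where $T=\epsilon^{-(p+1)/p}$. The lower bound holds for all randomized algorithms. For $p=1$, the modified method attains it for all tolerances at once.

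**MSC:** 90C11, 90C26, 90C30, 90C60

## 1 Introduction

This paper concerns the problem

$$\min\ f(x,z)\quad\text{s.t.}\quad x\in\Omega_x=\{x\in\mathbb R^n\mid l_x\le x\le u_x\},\quad z\in\Omega_z=\{z\in\mathbb Z^m\mid l_z\le z\le u_z\},\tag{1}$$

where the bounds are finite and $f(\cdot,z)$ is continuously differentiable for each $z\in\Omega_z$. The objective cannot be evaluated at fractional $z$, as happens in design problems where $z$ counts physical components. We take $l_z,u_z$ integer with $l_z<u_z$, and $m\ge2$ unless stated otherwise. We write

$$\Omega=\Omega_x\times\Omega_z,\qquad N=|\Omega_z|,\qquad F(x)=\min_{z\in\Omega_z}f(x,z).$$

The norm is Euclidean, $\Pi$ is the projection onto $\Omega_x$, and $X(x,\rho)=\{y\in\Omega_x\mid\|y-x\|\le\rho\}$.

Searches along primitive directions were introduced for integer problems in [19] and combined with derivative-free line searches in [14]. Lapucci, Liuzzi, Lucidi and Mansueto [17] paired them with gradient-based line searches in the algorithm G-DFL. General constraints are treated in [11]. The main result of [17] states that the limit points of a particular subsequence of iterates are stationary. It does not cover the other iterates and gives no bound on the work. Its authors name stronger convergence properties and the use of second-order information as future work. We address both.

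We first propose a variant of G-DFL that requires two line searches per iteration on average. Under the assumptions of [17], **every** limit point $(x^\star,z^\star)$ of its iterates is *strongly stationary*. This means that $z^\star$ minimizes $f(x^\star,\cdot)$ over all of $\Omega_z$, and that $x^\star$ is stationary for every configuration tying with $z^\star$. For subanalytic objectives with Lipschitz gradient, the projected gradient version makes the whole sequence $\{x_k\}$ converge (Proposition 3).

Our main contribution is quantitative. Suppose that the $p$-th derivative in $x$ is $L$-Lipschitz and that the initial optimality gap is at most $\Delta$. Set

$$T_p=\Delta L^{1/p}\epsilon^{-(p+1)/p}.$$

For small tolerances $\epsilon>0$ and $\delta\ge0$ on the continuous and discrete parts of the stationarity condition of [17], the optimal worst-case number of evaluations is

$$\Theta\big(T_p+N\min\{T_p,\Delta/\delta\}\big).$$

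For strong stationarity it is $\Theta(NT_p)$ (Proposition 7). When $\delta=0$, the stronger condition therefore costs only a constant factor more. For $p=1$ and $\delta=0$ we also treat every connected neighborhood structure: the complexity is $T_1$ times that of purely discrete local search (Proposition 8).

Conditions involving tying neighbors are known in mixed-variable optimization [4, 20, 18, 16], where they are obtained along subsequences. The function $F$ is a minimum of smooth pieces, and Pang, Razaviyayn and Alvarado [21] reach directional stationarity for functions of this type by trying a step on each nearly active piece. Our sweep step borrows from these works.

For continuous problems, the order $T_p$ is attained in [6, 10] and shown to be optimal in [8]. Lower bounds that multiply a continuous complexity by $2^m$ are known for the *global* solution of *convex* mixed-integer problems [5, 15]. They do not apply to stationarity, where there is no need to solve each continuous subproblem. To our knowledge, no matching bounds were available for (1).

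Section 2 collects the definitions and recalls the result of [17]. Section 3 describes the algorithm, and Section 4 proves its convergence. Section 5 contains the upper and lower complexity bounds, and Section 6 concludes. Appendix A verifies two estimates used in the lower bound.

## 2 Preliminaries

**Definition 1** ([19, 17]). An integer vector is *primitive* if its components have greatest common divisor 1. The set of *neighbors* of $z\in\Omega_z$ is $\mathcal B(z)=\{w\in\Omega_z\mid w-z\text{ is primitive}\}$.

We measure stationarity in the continuous variables by

$$\chi(x,z)=\max\{\nabla_xf(x,z)^\top(x-y)\mid y\in X(x,1)\}.$$

It vanishes exactly when $\nabla_xf(x,z)^\top(y-x)\ge0$ for all $y\in\Omega_x$. In particular, the set where $\chi>0$ is open in $\Omega$.

**Definition 2.** Let $\epsilon,\delta\ge0$. A point $(x,z)\in\Omega$ is

- *$(\epsilon,\delta)$-stationary* if $\chi(x,z)\le\epsilon$ and $f(x,z)\le f(x,w)+\delta$ for all $w\in\mathcal B(z)$;
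- *strongly $\epsilon$-stationary* if $f(x,z)=F(x)$ and $\chi(x,w)\le\epsilon$ for all $w\in\Omega_z$ with $f(x,w)=F(x)$.

When the tolerances are zero, we say *stationary* and *strongly stationary*.

Stationarity is the notion used in [17]. Global minimizers are strongly stationary, and strongly $\epsilon$-stationary points are $(\epsilon,0)$-stationary. The last implication is strict in two ways. On $[-1,1]\times\{0,1,2\}^2$, the origin is stationary but not strongly stationary for $f=xz_1$. The same is true for the function equal to $-1$ when $z=(2,2)$ and to $0$ otherwise.

An iteration of G-DFL consists of a search along primitive directions with decrease threshold $\xi_k$, an Armijo line search in $x$, and an arbitrary move that does not increase $f$. The threshold is reduced when the discrete search fails with unit stepsizes.

**Definition 3** ([17, Def. 8]). The directions $v$ used in a sequence of line searches are *gradient-related* if $\limsup\nabla_xf(x,z)^\top v<0$ along every subsequence whose starting points $(x,z)$ converge to a point with $\chi>0$.

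The boundedness also required in [17] is automatic, since $x+v\in\Omega_x$ for all our directions. The result we improve is the following.

**Lemma 1** ([17, Prop. 4]). *Let G-DFL use gradient-related directions, and let $H=\{k\mid\xi_{k+1}<\xi_k\}$. Then $\{(x_k,z_k)\}_{k\in H}$ has limit points, and all of them are stationary.*

The proof of Lemma 1 relies on all feasible primitive directions being tested at late iterations in $H$. Such a test already costs a fixed fraction of a full enumeration of $\Omega_z$.

**Lemma 2.** *Each $z\in\Omega_z$ has at least $N/16$ neighbors. Any $z,z'\in\Omega_z$ have a common neighbor.*

*Proof.* After reflecting coordinates, the first two components of $z$ can be increased by any integers $0\le i\le a$ and $0\le j\le b$. Here $a,b\ge1$, and $a+1$ and $b+1$ are at least half the number of values of the respective variable. The sum of $q^{-2}$ over the primes is less than $1/2$. Including $(1,0)$ and $(0,1)$, there are thus at least $ab/2+2\ge(a+1)(b+1)/4$ coprime pairs $(i,j)$. Completing such a pair by any feasible displacement of the other variables gives a primitive vector. This proves the first claim.

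For the second, take $w\in\Omega_z$ with $|w_1-z_1|=|w_2-z'_2|=1$. ∎

The quantitative results use the following assumption, for a fixed integer $p\ge1$.

**Assumption $A_p$.** Each $f(\cdot,z)$ is $p$ times continuously differentiable, and its $p$-th derivative is $L$-Lipschitz on $\Omega_x$ in the multilinear operator norm.

Let $P_x(\cdot,w)$ be the Taylor polynomial of degree $p$ of $f(\cdot,w)$ at $x$. Under $A_p$, Taylor's theorem applied to the gradient shows that

$$f(\cdot,w)-P_x(\cdot,w)\ \text{ vanishes at $x$ and is $L\rho^p$-Lipschitz on }X(x,\rho).\tag{2}$$

In particular, this difference is at most $L\rho^{p+1}$ in absolute value on $X(x,\rho)$.

An *evaluation* at $(x,z)$ returns $f(x,z)$ and its derivatives in $x$ up to order $p$. Throughout, $\Delta\ge f(x_0,z_0)-\min_\Omega f$ is positive, and $\Delta/0=\infty$.

## 3 The Algorithmic Framework

Our method, *Sweeping Grad-DFL* (SG-DFL), has parameters $\gamma\in(0,1)$ and $\sigma\ge0$. It uses an Armijo line search with a proximal term.

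> **Algorithm 1: Line search LS$(x,z)$**
>
> 1. If $\chi(x,z)=0$, return $(x,0)$.
> 2. Choose $v$ with $x+v\in\Omega_x$ and $\nabla_xf(x,z)^\top v<0$.
> 3. Find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
> $$f(x+\alpha v,z)+\sigma\|\alpha v\|^2\le f(x,z)+\gamma\alpha\nabla_xf(x,z)^\top v.$$
> 4. Return $y=x+\alpha v$ and the *gain* $\theta=f(x,z)-f(y,z)-\sigma\|y-x\|^2$.

Step 3 terminates by differentiability, and $\theta\ge0$. We group the iterations into *epochs* $E_j=\{jN,\dots,(j+1)N-1\}$, $j\ge0$.

> **Algorithm 2: SG-DFL**
>
> Given $(x_0,z_0)\in\Omega$, for $k=0,1,\dots$:
>
> 1. Compute $(x_k^c,\theta_k)=\mathrm{LS}(x_k,z_k)$.
> 2. Choose any $(\tilde x_k,\tilde z_k)\in\Omega$ with
> $$f(\tilde x_k,\tilde z_k)+\sigma\|\tilde x_k-x_k\|^2\le f(x_k,z_k)-\theta_k,$$
> and set $(x_{k+1},z_{k+1})=(\tilde x_k,\tilde z_k)$.
> 3. If $k$ is the last index of an epoch $E_j$, perform a *sweep*:
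>    - Let $i_j$ minimize $\theta_i$ over $i\in E_j$, and define the *anchor* $a_j=x_{i_j}$.
>    - Compute $(y_{j,w},\theta_{j,w})=\mathrm{LS}(a_j,w)$ for all $w\in\Omega_z$.
>    - Let $\bar w$ minimize $f(a_j,w)-\theta_{j,w}$. If the minimum is less than $f(\tilde x_k,\tilde z_k)$, reset $(x_{k+1},z_{k+1})=(y_{j,\bar w},\bar w)$.

The sweep starts from the iterate of least gain in the epoch. This choice lets a single run be optimal for all tolerances.

**Remark 1.** The point $(x_k^c,z_k)$ is always admissible in step 2. So is the outcome of any descent along primitive directions started there, including the discrete search of G-DFL. Further continuous steps, for example by L-BFGS-B, are allowed whenever they pass the test. For $\sigma=0$, step 2 is as free as the last step of G-DFL.

**Remark 2.** An epoch contains $2N$ line searches. By Lemma 2, this is proportional to the number of points in one complete test of the primitive directions.

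A standard choice in LS is the *projected gradient direction*

$$v=\Pi(x-\tau\nabla_xf(x,z))-x,\qquad\tau>0\text{ fixed}.\tag{3}$$

It is continuous in $x$, nonzero when $\chi>0$, and satisfies $-\nabla_xf(x,z)^\top v\ge\|v\|^2/\tau$. Hence it is gradient-related.

## 4 Convergence Analysis

Write $f_k=f(x_k,z_k)$ and $d_k=f_k-f_{k+1}$. Steps 2 and 3 give

$$d_k\ge\theta_k\ge0,\qquad f_{(j+1)N}\le f(a_j,w)-\theta_{j,w}\quad\text{for all }w\in\Omega_z.\tag{4}$$

Since $\Omega$ is compact, $f_k$ decreases to a finite limit $\bar f$, and $d_k\to0$. Gradient-relatedness will refer to the sequence of all calls to LS.

**Lemma 3.** *Let the directions be gradient-related. If the inputs of a subsequence of calls to LS converge to a point with $\chi>0$, then the gains of these calls are eventually bounded away from zero.*

*Proof.* Eventually $\nabla_xf(x,z)^\top v\le-s$ for some $s>0$. The directions are bounded and $\nabla_xf$ is uniformly continuous on $\Omega$. Therefore

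$$f(x+\alpha v,z)+\sigma\|\alpha v\|^2-f(x,z)-\alpha\nabla_xf(x,z)^\top v=o(\alpha)$$

uniformly over these calls. The test in LS thus holds for all $\alpha$ up to some fixed $\bar\alpha\in(0,1]$, and the gain is at least $\gamma s\bar\alpha/2$. ∎

We first deal with the anchors.

**Proposition 1.** *Let the directions be gradient-related, and let $x^\star$ be a limit point of $\{a_j\}$. Then $F(x^\star)=\bar f$, and $\chi(x^\star,w)=0$ whenever $f(x^\star,w)=\bar f$.*

*Proof.* Since $F(a_j)\le f_{i_j}\to\bar f$, we have $F(x^\star)\le\bar f$. By (4),

$$0\le\theta_{j,w}\le f(a_j,w)-\bar f\quad\text{for all }w.$$

Along a subsequence with $a_j\to x^\star$, this gives $f(x^\star,w)\ge\bar f$. If equality holds, then $\theta_{j,w}\to0$ along that subsequence, and Lemma 3 forces $\chi(x^\star,w)=0$. ∎

The proximal term keeps the other iterates close to the anchors.

**Lemma 4.** *If $\sigma>0$, then $\sum_{k\in E_j}\|x_{k+1}-x_k\|\le2\sigma^{-1/2}\sum_{k\in E_j}\sqrt{d_k}$ for every $j$.*

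*Proof.* Without a reset, $\sigma\|x_{k+1}-x_k\|^2\le d_k$. A reset can occur only at the last index $k$ of the epoch. In that case

$$f_{k+1}+\sigma\|x_{k+1}-a_j\|^2<f(\tilde x_k,\tilde z_k)\le f_k,$$

so $\|x_{k+1}-x_k\|\le\sqrt{d_k/\sigma}+\|a_j-x_k\|$. The last term is at most the total length of the earlier steps of the epoch. ∎

For projected gradient directions the gain has an explicit bound. Set

$$\underline\alpha=\min\Big\{1,\frac{1-\gamma}{\tau(L+2\sigma)}\Big\},\qquad\kappa=\frac{\gamma\underline\alpha\tau}2.$$

**Lemma 5.** *Assume $A_1$ and (3), and let $q=-\nabla_xf(x,z)^\top v$. Then LS$(x,z)$ uses at most $2+\log_2(1/\underline\alpha)$ evaluations, and $\theta\ge\gamma\underline\alpha q$. If $0<\epsilon\le1/\tau$ and $\chi(x,z)>\epsilon$, then $\theta>\kappa\epsilon^2$.*

*Proof.* We may assume $\chi(x,z)>0$. By the descent lemma, the test holds when $(L/2+\sigma)\alpha\|v\|^2\le(1-\gamma)q$. Since $q\ge\|v\|^2/\tau$, the accepted stepsize is at least $\underline\alpha$. This proves the first two claims.

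The vector $v$ maximizes $-\nabla_xf(x,z)^\top d-\|d\|^2/(2\tau)$ subject to $x+d\in\Omega_x$. Take $d=\tau\epsilon(y-x)$, where $y$ attains $\chi(x,z)$. This gives $q\ge\tau\epsilon\chi(x,z)-\tau\epsilon^2/2>\tau\epsilon^2/2$. ∎

The next proof adapts a standard Łojasiewicz argument (see, e.g., [3]). Its subanalyticity hypothesis covers semialgebraic and real-analytic functions.

**Proposition 2.** *Assume $A_1$, (3) and $\sigma>0$, and let each $f(\cdot,z)$ be subanalytic on $\Omega_x$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$.*

*Proof.* Let $\operatorname{res}(x,z)$ be the distance from $-\nabla_xf(x,z)$ to the normal cone of $\Omega_x$ at $x$. By [7, Thm. 3.1], near each $(\bar x,z)$ with zero residual there are $C>0$ and $\vartheta\in[1/2,1)$ such that

$$|f(x,z)-f(\bar x,z)|^\vartheta\le C\operatorname{res}(x,z).$$

Near other points this is trivial, because the residual is locally bounded away from zero. By compactness, one inequality $|f-\bar f|^\vartheta\le C\operatorname{res}$ holds on a neighborhood $U$ of $\{f=\bar f\}$ in $\Omega$. Below, $C$ may change from line to line but is independent of $k$.

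Let $v_k$ be the direction (3) at $(x_k,z_k)$, let $q_k$ be the corresponding value of $q$, and put $\hat x_k=x_k+v_k$. Lemma 5 and (4) give $\|v_k\|^2/\tau\le q_k\le Cd_k$. The vector $-\nabla_xf(x_k,z_k)-v_k/\tau$ is normal to $\Omega_x$ at $\hat x_k$. Hence

$$|f(\hat x_k,z_k)-f_k|\le q_k+\tfrac L2\|v_k\|^2\le Cd_k,\qquad\operatorname{res}(\hat x_k,z_k)\le(L+1/\tau)\|v_k\|\le C\sqrt{d_k}.$$

Thus $f(\hat x_k,z_k)\to\bar f$, and $(\hat x_k,z_k)\in U$ for large $k$.

Put $e_k=f_k-\bar f$. For large $k$ we obtain $e_k\le Cd_k+Cd_k^{1/(2\vartheta)}$, and so $e_k^\vartheta\le C\sqrt{d_k}$. If $e_k>0$, concavity of $t\mapsto t^{1-\vartheta}$ yields

$$\sqrt{d_k}\le Cd_ke_k^{-\vartheta}\le C\big(e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\big).$$

If $e_k=0$, then $d_k=0$. Therefore $\sum_k\sqrt{d_k}<\infty$, and Lemma 4 applies. ∎

We can now state the strengthened form of Lemma 1.

**Proposition 3.** *Let SG-DFL use gradient-related directions and $\sigma>0$. Then:*

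1. *$\{(x_k,z_k)\}$ has limit points;*
2. *every limit point of the entire sequence is strongly stationary;*
3. *under the assumptions of Proposition 2, $x_k$ converges to some $x^\star$, and $z_k$ minimizes $f(x^\star,\cdot)$ over $\Omega_z$ for all large $k$.*

*If $\sigma=0$, claims 1 and 2 hold for the subsequence $\{(x_{i_j},z_{i_j})\}$.*

*Proof.* Claim 1 follows from compactness. Any limit point $(x^\star,z^\star)$ has value $\bar f$. By Lemma 4 and $d_k\to0$, we have $\max_{k\in E_j}\|x_k-a_j\|\to0$. So $x^\star$ is a limit point of the anchors, and Proposition 1 gives claim 2. For the subsequence $\{i_j\}$, Lemma 4 is not needed.

Claim 3 follows from Proposition 2 and from claim 2, applied to each configuration that occurs infinitely often. ∎

## 5 Complexity Analysis

Fix $\Omega_z$, $p$, $L$ and $\Delta$. An *instance* is a problem (1) satisfying $A_p$, with any $n$ and $\Omega_x$, together with a starting point of gap at most $\Delta$. An algorithm knows these parameters, the feasible set and the tolerances. It learns about $f$ only through evaluations. A randomized algorithm is a probability distribution over deterministic ones.

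Let $\mathcal C_p(\epsilon,\delta)$ be the infimum, over randomized algorithms, of the worst-case expected number of evaluations until an $(\epsilon,\delta)$-stationary point is first evaluated. Define $\mathcal C^s_p(\epsilon)$ in the same way for strong $\epsilon$-stationarity.

### 5.1 Complexity of SG-DFL

**Proposition 4.** *Assume $A_1$ and (3), and let step 2 use $O(N)$ evaluations per epoch. For every $0<\epsilon\le1/\tau$ and every $\delta\ge0$, SG-DFL evaluates*

- *a strongly $\epsilon$-stationary point within $O(N+NT_1)$ evaluations;*
- *an $(\epsilon,\delta)$-stationary point within $O(N+T_1+N\min\{T_1,\Delta/\delta\})$ evaluations.*

*The constants depend only on $\gamma$, $\tau L$, $\sigma/L$ and the budget of step 2.*

*Proof.* Each epoch costs $O(N)$ evaluations by Lemma 5. The decreases $D_j=f_{jN}-f_{(j+1)N}$ sum to at most $\Delta$.

Suppose that sweep $j$ evaluates no strongly $\epsilon$-stationary point. Then some $w$ has $f(a_j,w)=F(a_j)\le f_{jN}$ and $\chi(a_j,w)>\epsilon$. By (4) and Lemma 5, $D_j>\kappa\epsilon^2$. This happens at most $\Delta/(\kappa\epsilon^2)=O(T_1)$ times, which proves the first bound.

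Now suppose that $(x_{i_j},z_{i_j})$ is not $(\epsilon,\delta)$-stationary, with $\delta>0$. If the continuous condition fails, the choice of $i_j$ gives $D_j\ge N\theta_{i_j}>N\kappa\epsilon^2$. If the discrete condition fails, (4) gives $D_j>\delta$. There are therefore at most $\Delta/(N\kappa\epsilon^2)+\Delta/\delta$ such epochs. Taking the better of this estimate and the first bound proves the second. ∎

### 5.2 Higher-Order Information

For $p\ge2$ a different argument is needed. After a change of $z$, a gradient larger than $\epsilon$ need not allow a decrease of order $\epsilon^{(p+1)/p}$, because the curvature may be large. The resulting short step can change the best $z$ again. Counting decreases therefore does not give the rate $T_p$ when $\delta=0$.

We instead compute a point satisfying a local form of Ekeland's variational principle [12], exactly and in finitely many evaluations. Phase 1 obtains the inequality up to an additive error. Phase 2 reduces this error doubly exponentially. Phase 3 removes it in one pass over $\Omega_z=\{w_1,\dots,w_N\}$.

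Let $J\ge0$ be the least integer with $2^{2^J}\ge N$, and set

$$R=\Big(\frac\epsilon{48L}\Big)^{1/p},\qquad\omega=LR^{p+1}=\frac{\epsilon R}{48},\qquad\eta=\frac\epsilon{4N},$$

$$\rho_j=2^{-j-1}\,2^{-2^j}R,\qquad\lambda_j=\frac\epsilon2(1-2^{-j}),\qquad\nu_i=\frac\epsilon2+2i\eta.$$

> **Algorithm 3: Higher-order method**
>
> **Phase 1.** Start from $c=x_0$. Evaluate at $(c,w)$ for all $w$, and let $(y,w)$ minimize $P_c$ on $X(c,R)\times\Omega_z$. If $P_c(y,w)\le F(c)-2\omega$, set $c=y$ and repeat. Otherwise set $c_0=c$.
>
> **Phase 2.** Write $X_j=X(c_j,\rho_j)$. For $j=0,\dots,J-1$, let $c_{j+1}$ minimize
> $$\min_wP_{c_j}(y,w)+\lambda_{j+1}\|y-c_j\|$$
> over $y\in X_j$, and evaluate at $(c_{j+1},w)$ for all $w$.
>
> **Phase 3.** Set $b_0=c_J$, and let $\zeta_0$ minimize $f(c_J,\cdot)$. For $i=1,\dots,N$, evaluate at $(b_{i-1},w_i)$ and let $y_i$ minimize
> $$P_{b_{i-1}}(y,w_i)+(\nu_{i-1}+\eta)\|y-b_{i-1}\|$$
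> over $y\in X_J$. If the minimum is less than $f(b_{i-1},\zeta_{i-1})$, set $(b_i,\zeta_i)=(y_i,w_i)$ and evaluate there. Otherwise set $(b_i,\zeta_i)=(b_{i-1},\zeta_{i-1})$.
>
> Return $(\bar x,\bar z)=(b_N,\zeta_N)$.

As in [10], the models are minimized globally. This takes no evaluations, although it may be computationally hard.

**Proposition 5.** *Assume $A_p$ and $\epsilon>0$. Algorithm 3 uses at most $N(48^2T_p+J+3)$ evaluations. Its output satisfies*

$$f(\bar x,\bar z)\le f(y,w)+\epsilon\|y-\bar x\|\qquad\text{for all }y\in X(\bar x,R/2),\ w\in\Omega_z,\tag{5}$$

*and is strongly $\epsilon$-stationary. For $\delta>0$, an $(\epsilon,\delta)$-stationary point can also be found in $48^2T_p+(N+3)(1+\Delta/\delta)$ evaluations.*

*Proof.* *Phase 1.* By (2), each repetition decreases $F(c)$ by at least $\omega$. There are thus at most $\Delta/\omega\le48^2T_p$ repetitions. Phases 2 and 3 use at most $NJ$ and $2N$ evaluations, which gives the count.

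Put $Y=X(c_0,R)$. On exit from Phase 1, (2) gives $F\ge F(c_0)-3\omega$ on $Y$. Since $\sum_j\rho_j\le R/2$, all the sets $X_j$ lie in $X(c_0,R/2)$.

*Phase 2.* We claim that, for $0\le j\le J$,

$$F(y)\ge F(c_j)-\lambda_j\|y-c_j\|-(\lambda_{j+1}-\lambda_j)\rho_j\qquad\text{for all }y\in Y.\tag{6}$$

For $j=0$ this holds because $\lambda_1\rho_0=\epsilon R/16=3\omega$. Note also that (6) implies

$$F(y)+\lambda_{j+1}\|y-c_j\|\ge F(c_j)\qquad\text{for all }y\in Y\setminus X_j.\tag{7}$$

Assume (6) for some $j<J$, and let $\mu\le F(c_j)$ be the optimal value of the problem defining $c_{j+1}$. Using (2) on $X_j$ and (7) outside it, we get for all $y\in Y$

$$F(y)+\lambda_{j+1}\|y-c_j\|\ge\mu-L\rho_j^{p+1}\ge F(c_{j+1})+\lambda_{j+1}\|c_{j+1}-c_j\|-2L\rho_j^{p+1}.$$

Moreover,

$$2L\rho_j^{p+1}\le2\omega(\rho_j/R)^2=\frac{\epsilon R}{96}\,4^{-j}\,2^{-2^{j+1}}\le(\lambda_{j+2}-\lambda_{j+1})\rho_{j+1}.$$

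The triangle inequality now gives (6) for $j+1$.

*Phase 3.* Put $V_i=f(b_i,\zeta_i)$. We claim that

$$f(y,w)\ge V_i-\nu_i\|y-b_i\|\tag{8}$$

for all $(y,w)$ in

$$W_i=\big((Y\setminus X_J)\times\Omega_z\big)\cup\big(X_J\times\{w_1,\dots,w_i\}\big).$$

For $i=0$ this follows from (7), as $\lambda_{J+1}\le\nu_0$. Assume the claim for $i-1$, and write $P=P_{b_{i-1}}(\cdot,w_i)$. We have $X_J\subseteq X(b_{i-1},2\rho_J)$ and $2\rho_J\le R/N$. By (2), $f(\cdot,w_i)-P$ vanishes at $b_{i-1}$ and is $\eta$-Lipschitz on $X_J$.

Suppose first that the pair is kept. Then (8) persists on $W_{i-1}$, and for $y\in X_J$,

$$f(y,w_i)\ge P(y)-\eta\|y-b_{i-1}\|\ge V_{i-1}-(\nu_{i-1}+2\eta)\|y-b_{i-1}\|.$$

Suppose next that it is replaced. Then

$$V_i\le P(b_i)+\eta\|b_i-b_{i-1}\|<V_{i-1}-\nu_{i-1}\|b_i-b_{i-1}\|,$$

so the triangle inequality gives (8) on $W_{i-1}$. For $y\in X_J$, minimality of $b_i$ gives $P(y)-P(b_i)\ge-(\nu_{i-1}+\eta)\|y-b_i\|$. Hence

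$$f(y,w_i)-V_i\ge-(\nu_{i-1}+2\eta)\|y-b_i\|.$$

This proves the claim in both cases.

Since $W_N=Y\times\Omega_z$, $\nu_N=\epsilon$ and $X(\bar x,R/2)\subseteq Y$, we obtain (5). Taking $y=\bar x$ shows that $f(\bar x,\bar z)=F(\bar x)$. If $w$ ties with $\bar z$, differentiating (5) along feasible directions gives $\chi(\bar x,w)\le\epsilon$.

*The case $\delta>0$.* Run Algorithm 3 with $\Omega_z$ replaced by the current singleton $\{z\}$, so that $J=0$. This run does not increase $f$. If it decreases $f$ by $D$, it uses at most $D/\omega+3$ evaluations.

Next evaluate all configurations at its output. If one of them improves $f$ by more than $\delta$, switch to it and repeat. Otherwise the output is $(\epsilon,\delta)$-stationary. There are at most $1+\Delta/\delta$ runs, and their decreases sum to at most $\Delta$. ∎

**Remark 3.** Inequality (5) also contains second-order information. Let $p=2$, and let $d$ be a unit vector with $\bar x\pm Rd/2\in\Omega_x$. Adding the two corresponding inequalities gives $d^\top\nabla^2_{xx}f(\bar x,w)d\ge-O(\sqrt{L\epsilon})$ for every $w$ tying with $\bar z$.

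### 5.3 Lower Bounds

We build an objective that forces an algorithm to solve many independent discrete search problems, one after another. Random chains with flat regions, and the map $x\mapsto x/\sqrt{1+\|x\|^2}$, come from [8]. Hiding the links of a chain in randomly chosen components appears in [9], for maxima of convex functions. Here each link is opened by solving a local search problem. In this subsection, $\mathcal B$ may be any system of neighborhoods.

A *search strategy* inspects points of $\Omega_z$ one at a time, choosing each from the values of an unknown function $h$ seen so far. For $M\subseteq\Omega_z$, let $\operatorname{hit}(M)$ be the index of the first inspected point in $M$.

**Definition 4.** Let $\beta>0$ and $\Lambda\ge1$. Consider a finitely supported random pair $(h,M)$ with $h:\Omega_z\to[0,1]$ and $\emptyset\ne M\subseteq\Omega_z$. It is *$(\beta,\Lambda)$-hard* if

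- every $z\notin M$ has a neighbor $w$ with $h(w)\le h(z)-\beta$;
- every deterministic search strategy satisfies $\mathbb E\min\{\operatorname{hit}(M),N\}\ge\Lambda$.

Fix an integer $S\ge1$, and let $B=\lceil128\ln(2S^2N^2)\rceil$. For $t=1,\dots,S$, draw a copy $(h_t,M_t)$ of a hard pair and a uniform vector $u_t\in\{\pm B^{-1/2}\}^B$, all independently. Split $x\in\mathbb R^{SB}$ into blocks $x^1,\dots,x^S\in\mathbb R^B$, and put

$$s_t=\sqrt{1+\|x^t\|^2},\qquad\xi^t=x^t/s_t,\qquad y_t=u_t^\top\xi^t\in(-1,1).$$

Fix nondecreasing $C^\infty$ functions $\varphi$ and $\psi$ on $\mathbb R$ such that

- $\varphi=0$ on $(-\infty,1/4]$ and $\varphi=1$ on $[1/2,\infty)$;
- $\psi=0$ on $(-\infty,1/8]$ and $\psi'\ge1+6\|\varphi'\|_\infty$ on $[1/4,1/2]$.

With $\varphi_t=\varphi(y_t)$, $\varphi_0=1$ and $\varphi_{S+1}=0$, define

$$\Phi(x,z)=\sum_{t=1}^S\Big[s_t-1-\psi(y_t)-(1-\varphi_t)\varphi_{t+1}y_t+\varphi_{t-1}(1-\varphi_t)\big(h_t(z)-\mathbf 1_{M_t}(z)(1+y_t)\big)\Big].\tag{9}$$

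After link $t-1$ has been crossed, the last term presents the landscape $h_t$. It reveals the next direction $u_t$ only at configurations in $M_t$.

**Lemma 6.** *There are absolute constants $C_1>0$ and $\kappa_0\in(0,1/2]$, and constants $\ell_p$ depending only on $p$, with the following properties.*

1. *$\Phi(0,z)-\inf\Phi\le C_1S$, and the $p$-th derivative of $\Phi(\cdot,z)$ is $\ell_p$-Lipschitz.*
2. *If $y_S<1/8$, then each $z$ satisfies at least one of the following:*
   - *(a) some neighbor $w$ has $\Phi(x,w)\le\Phi(x,z)-\beta$;*
   - *(b) for some $t$, $\|\nabla_{x^t}\Phi(x,z)\|\ge\kappa_0$ and $\|\nabla_{x^t}\Phi(x,z)-\xi^t\|\le C_1/s_t$.*

*Proof.* We have $\Phi(0,z)\le1$, and each summand of (9) is at least $-\psi(1)-3$. This bounds the gap. The Lipschitz estimate is proved in Appendix A.

Treat $s_t$ and $y_t$ as independent variables, and let $\pi_t=-\partial\Phi/\partial y_t$. Then

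$$\pi_t=\psi'(y_t)+(1-\varphi_t)\big(\varphi_{t+1}+\varphi_{t-1}\mathbf 1_{M_t}(z)\big)+\varphi'(y_t)\,r_t,\qquad|r_t|\le6.\tag{10}$$

Indeed, $\varphi_t$ occurs in at most four products in (9), with cofactors bounded in absolute value by $1,1,2,2$. In particular, $|\pi_t|\le C_2$ for an absolute constant $C_2\ge1$. The chain rule gives

$$\nabla_{x^t}\Phi=\xi^t-\frac{\pi_t}{s_t}(u_t-y_t\xi^t).\tag{11}$$

So the second inequality in (b) always holds if $C_1\ge2C_2$. Appendix A shows that the first holds whenever $y_t\le1/2$ and $\pi_t\ge1$. Call such an index $t$ *active*.

If some $y_t\in[1/4,1/2]$, then $t$ is active by (10) and the choice of $\psi$. Otherwise $\varphi_t\in\{0,1\}$ and $\varphi'(y_t)=0$ for all $t$. In that case, any $t$ with $\varphi_t=0$ and $\varphi_{t+1}=1$ is active.

In the remaining case, $\varphi_0,\dots,\varphi_S$ is nonincreasing, with $\varphi_0=1$ and $\varphi_S=0$. Exactly one $t$ then has $\varphi_{t-1}(1-\varphi_t)\ne0$, and

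$$\Phi(x,\cdot)=\text{const}+h_t-(1+y_t)\mathbf 1_{M_t}.$$

If $z\in M_t$, then $t$ is active. If $z\notin M_t$, then Definition 4 and $1+y_t>0$ give (a). ∎

**Proposition 6.** *For each $p$ there is a constant $K_p$ with the following property. Let $\epsilon>0$ and $\delta\ge0$. Suppose that a $(\beta,\Lambda)$-hard pair exists and that*

$$S=\big\lfloor\min\{T_p,\beta\Delta/\delta\}/K_p\big\rfloor\ge1.$$

*Then $\mathcal C_p(\epsilon,\delta)\ge S\Lambda/2$. This holds already for $C^\infty$ instances with $n=O(S\log(2SN))$.*

*Proof.* *Scaling.* Put $A=\Delta/(C_1S)$, define $r$ by $A\ell_p=Lr^{p+1}$, and let

$$f(x,z)=A\,\Phi(x/r,z),\qquad x_0=0,\qquad\Omega_x=[-D,D]^{SB}.$$

By Lemma 6, this is an instance for every $D\ge2$. From now on, $s_t$, $\xi^t$ and $y_t$ are computed at $x/r$. We have

$$A\ge\frac{K_p}{C_1}\max\big\{\epsilon^{(p+1)/p}L^{-1/p},\ \delta/\beta\big\},\qquad\frac Ar=A^{p/(p+1)}(L/\ell_p)^{1/(p+1)}.$$

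For $K_p$ large enough, it follows that $\beta A>\delta$ and $\kappa_0A/r>\epsilon$. Choose $D$ so large that $\|x^t\|>D-1$ implies $\|\xi^t\|-C_1/s_t\ge1/2$.

No feasible point with $y_S<1/8$ is $(\epsilon,\delta)$-stationary. In case (a) of Lemma 6, the discrete condition fails. In case (b), if $\|x^t\|\le D-1$, every unit step in block $t$ is feasible, so $\chi\ge\kappa_0A/r$. If $\|x^t\|>D-1$, the unit step along $-x^t$ is feasible, so $\chi\ge A/(2r)$. Either way, $\chi>\epsilon$.

*An auxiliary run.* By averaging, it suffices to bound the expected cost of a deterministic algorithm on the random instance $f$. We may assume that the algorithm never stops evaluating.

Let $\Phi_t$ be obtained from (9) by replacing $\psi(y_i)$ and $\varphi_i$ with $0$ for all $i\ge t$. Then $\Phi_t=\Phi$ on the open set where $y_i<1/8$ for all $i\ge t$. Moreover,

$$\Phi_t=\Psi_t+\varphi_{t-1}\big(h_t(z)-\mathbf 1_{M_t}(z)(1+y_t)\big),\tag{12}$$

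where $\Psi_t$ and $\varphi_{t-1}$ involve only random data with index less than $t$.

The auxiliary run has stages $1,\dots,S$. In stage $t$, queries are answered using $A\Phi_t(x/r,z)$. The stage ends once its first query with $z\in M_t$ has been answered. Let $Q_t$ be the minimum of $N$ and the length of stage $t$, with $Q_t=N$ if the stage is never reached.

Condition on all the vectors $u_i$ and on the pairs with index less than $t$. By (12), until $M_t$ is hit, each answer in stage $t$ depends on $(h_t,M_t)$ only through $h_t(z)$. The integer parts of the queries thus follow a deterministic search strategy, and $\mathbb EQ_t\ge\Lambda$. Hence $Q=\sum_tQ_t$ satisfies

$$\mathbb EQ\ge S\Lambda,\qquad Q\le SN,$$

and the auxiliary run contains at least $Q$ queries.

*Comparison with the true run.* Fix $i\le S$ and $k\le SN$. By (12), no answer before the last one of stage $i$ involves $u_i$. So the event that query $k$ belongs to a stage $t\le i$ is determined by the data other than $u_i$. On that event, so is the query itself. Since $\|\xi^i\|\le1$, Hoeffding's inequality gives

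$$\Pr\big[\text{query $k$ belongs to a stage $t\le i$ and has }y_i\ge1/8\big]\le e^{-B/128}.$$

The union of these events has probability at most $S^2Ne^{-B/128}\le1/(2N)$.

Outside this union, induction on $k$ shows that the true and auxiliary runs have the same first $Q$ queries. All these queries have $y_S<1/8$, so none is $(\epsilon,\delta)$-stationary. The expected cost is therefore at least

$$\mathbb EQ-\frac{SN}{2N}\ge S\Lambda-\frac S2\ge\frac{S\Lambda}2.\qquad∎$$

### 5.4 Optimal Complexity

We return to primitive neighborhoods and state the main result.

**Proposition 7.** *Let $m\ge2$, $p\ge1$, $\epsilon>0$ and $\delta\ge0$, with $\min\{T_p,\Delta/\delta\}\ge3K_p$. Assume either that $T_p\ge\log_2\log_2N$, or that $p=1$ and $\epsilon\le L$. Then*

$$\mathcal C_p(\epsilon,\delta)=\Theta\big(T_p+N\min\{T_p,\Delta/\delta\}\big),\qquad\mathcal C_p^s(\epsilon)=\Theta(NT_p),$$

*with constants depending only on $p$. Deterministic algorithms attain both bounds.*

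*Proof.* If $T_p\ge\log_2\log_2N$, the upper bounds follow from Proposition 5. If $p=1$ and $\epsilon\le L$, they follow from Proposition 4 with $\tau=1/L$, $\sigma=L$ and $\gamma=1/2$.

For the lower bounds, first take $h=0$ and $M=\Omega_z$. This pair is $(\beta,1)$-hard for every $\beta$. Proposition 6 with large $\beta$ gives a lower bound of order $T_p$.

Next fix $\hat z\in\Omega_z$, draw $\hat w$ uniformly from $\mathcal B(\hat z)$, and put $M=\{\hat w\}$. Define

$$h(\hat w)=0,\qquad h(\hat z)=\tfrac13,\qquad h=\tfrac23\ \text{ on }\mathcal B(\hat z)\setminus\{\hat w\},\qquad h=1\ \text{ elsewhere}.$$

By Lemma 2, every $z\ne\hat w$ has a neighbor whose value is lower by at least $1/3$. Until $\hat w$ is inspected, a deterministic strategy follows one fixed sequence of points. Hence

$$\mathbb E\min\{\operatorname{hit}(M),N\}\ge\frac{|\mathcal B(\hat z)|+1}2\ge\max\Big\{1,\frac N{32}\Big\}.$$

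Proposition 6 gives a lower bound of order $N\min\{T_p,\Delta/\delta\}$. Finally, $\mathcal C^s_p(\epsilon)\ge\mathcal C_p(\epsilon,0)$. ∎

Implementations use only some of the primitive directions [17], so smaller neighborhoods are also of interest. Let $G$ be any connected graph on $\Omega_z$, now with $m\ge1$. Define $\mathcal C_1^G$ as $\mathcal C_1$, with the neighbors in $G$ replacing $\mathcal B(z)$.

For $h:\Omega_z\to\mathbb R$, let $M_h$ be the set of its local minimizers on $G$. Define the cost of discrete local search by

$$\Lambda(G)=\inf\ \sup_h\ \mathbb E\operatorname{hit}(M_h),$$

where the infimum is over randomized search strategies.

**Proposition 8.** *If $0<\epsilon\le L$ and $T_1\ge K_1$, then $\mathcal C_1^G(\epsilon,0)=\Theta(\Lambda(G)\,T_1)$, with absolute constants.*

*Proof.* *Lower bound.* Given a strategy, delete its repetitions and append the points it never inspects. The new strategy hits $M_h$ within $\min\{\operatorname{hit}(M_h),N\}$ steps. So we may restrict attention to strategies without repetitions.

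The deterministic ones form a product of finite sets, with one factor for each history. This product is compact. For fixed $h$, the hitting time depends on finitely many factors and is therefore continuous.

The minimax theorem [13] allows $\min$ and $\sup$ to be exchanged for a biaffine function on two convex sets, if the minimization set is compact Hausdorff and the function is continuous in that variable. Apply it to the Radon probability measures on strategies and the finitely supported distributions of $h$. We obtain a finitely supported distribution under which every deterministic strategy has expected hitting time at least $\max\{1,\Lambda(G)/2\}$.

Rescale the finitely many functions into $[0,1]$. Then $(h,M_h)$ is $(\beta,\max\{1,\Lambda(G)/2\})$-hard for some $\beta>0$, and Proposition 6 applies with $\delta=0$.

*Upper bound.* Proceed in rounds. At the current point $(x,z)$, define

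$$h(w)=\begin{cases}f(x,w)&\text{if }f(x,w)\le f(x,z),\\ f(x,z)+\operatorname{dist}_G(w,z)&\text{otherwise.}\end{cases}$$

This use of the graph distance is standard in local search [1]. A point in the second case has a better neighbor on a shortest path to $z$. Thus each $w\in M_h$ satisfies $f(x,w)\le f(x,z)$, and is a local minimizer of $f(x,\cdot)$.

Run a strategy with expected hitting time at most $2\Lambda(G)$ on $h$. Each inspection costs one evaluation. End the round as soon as an inspected $w$ has $f(x,w)\le f(x,z)$ and $\chi(x,w)>\epsilon$. Then move to $(y,w)$, where $y$ is returned by LS$(x,w)$ with (3), $\tau=1/L$, $\sigma=0$ and $\gamma=1/2$.

By Lemma 5, this move costs at most three evaluations and decreases $f$ by more than $\epsilon^2/(8L)$. So at most $8T_1$ rounds end in this way. A round that hits $M_h$ without ending has evaluated an $(\epsilon,0)$-stationary point. The expected cost is at most $1+(8T_1+1)(2\Lambda(G)+3)$. ∎

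**Remark 4.** On graphs of bounded degree, hitting a local minimizer and identifying one have the same cost up to a constant, since one can check the neighbors of each inspected point. For coordinate directions on a cubic grid of fixed dimension $m\ge4$, the randomized complexity of local search is $\Theta(\sqrt N)$ ([2], [22, Thm. 3]). Proposition 8 then gives $\Theta(\sqrt N\,T_1)$, against $\Theta(NT_1)$ for all primitive directions. For $m=1$ the primitive neighborhoods form a path, and bisection gives $\Lambda(G)=O(\log N)$. The assumption $m\ge2$ in Proposition 7 is therefore necessary.

## 6 Conclusions

We have strengthened the convergence theorem of [17] by modifying its algorithm. Under the same assumptions, every limit point of SG-DFL is strongly stationary. With Lipschitz gradients, one run reaches all small tolerances in an optimal number of evaluations. We have also determined the optimal complexity for derivatives of every order and, at first order with exact discrete optimality, for every connected neighborhood structure.

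These results are theoretical, and we report no experiments. The factor $N$ is exponential in $m$, but Proposition 7 shows that no method can avoid it for the stationarity notion of [17]. Our lower bounds let $n$ grow as the tolerances shrink, so they do not settle the complexity for fixed $n$. We also do not know whether the additive term $N\log\log N$ in Proposition 5 is necessary.

## Appendix A. The constants in Lemma 6 are dimension-free

**Smoothness.** Parametrize a line in block $t$ as $x^\perp+\alpha v$, where $\|v\|=1$ and $x^\perp\perp v$. Put $a=\sqrt{1+\|x^\perp\|^2}\ge1$ and $b=\alpha/a$. Along this line,

$$s_t=a\sqrt{1+b^2},\qquad y_t=\frac{u_t^\top x^\perp/a+b\,u_t^\top v}{\sqrt{1+b^2}}.$$

The coefficients $u_t^\top x^\perp/a$ and $u_t^\top v$ lie in $[-1,1]$. Each derivative of positive order of $\sqrt{1+b^2}$, $1/\sqrt{1+b^2}$ and $b/\sqrt{1+b^2}$ is bounded on $\mathbb R$. Since $a\ge1$, the derivatives of order $j\ge1$ of $s_t$ and $y_t$ along any vector $v^t$ are bounded by $C(j)\|v^t\|^j$.

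Summand $t$ of (9) is $s_t$ plus a function of $(y_{t-1},y_t,y_{t+1})$. The derivatives of each order of this function are bounded on $[-1,1]^3$, uniformly in $t$, $z$ and the random data.

Let $v=(v^1,\dots,v^S)$ be a unit vector, with $v^0=v^{S+1}=0$. By the chain rule, the derivative of order $p+1$ of $\Phi(\cdot,z)$ along $v$ is at most, in absolute value,

$$C'(p)\sum_{t=1}^S\big(\|v^{t-1}\|^2+\|v^t\|^2+\|v^{t+1}\|^2\big)^{(p+1)/2}\le3C'(p).$$

The inequality holds because each bracket is at most $1$ and $p+1\ge2$. By polarization, the operator norm of this derivative is bounded by a constant $\ell_p$. Hence the $p$-th derivative is $\ell_p$-Lipschitz.

**Gradient at an active index.** Since $1/s_t=\sqrt{1-\|\xi^t\|^2}$, the right-hand side of (11) has the form

$$\Gamma(\xi,\pi)=\xi-\pi\sqrt{1-\|\xi\|^2}\,\big(u-(u^\top\xi)\xi\big),\qquad\|u\|=1.$$

By rotation, we may take $\xi\in\mathbb R^2$ and $u=(1,0)$. At an active index, $(\xi,\pi)$ lies in the compact set

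$$\{\|\xi\|\le1,\ u^\top\xi\le1/2,\ 1\le\pi\le C_2\}.$$

It suffices to show that $\Gamma$ has no zero there.

If $\|\xi\|=1$, then $\Gamma=\xi\ne0$. If $\|\xi\|<1$ and $\Gamma=0$, then a nonzero multiple of $u$ equals a multiple of $\xi$. So $\xi=yu$ for some $y\le1/2$, and $\Gamma=0$ becomes

$$y=\pi(1-y^2)^{3/2}.$$

This forces $y>0$. The right-hand side is then at least $(3/4)^{3/2}>1/2$, a contradiction. By continuity, $\|\Gamma\|$ has a positive minimum on this set, and we take $\kappa_0$ to be the smaller of that minimum and $1/2$. ∎
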